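# Unification under a Mixed Prefix with Local Equations: One Exponential per Existential Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme *HH*($\mathcal C$) of Leach, Nieva and Rodríguez-Artalejo allows a goal to be solved under a local constraint. Over the Herbrand universe, with equations as the only constraints and without this construction, their satisfiability test is unification under a mixed prefix, which takes polynomial time. We determine the cost of the test when equations may also be assumed locally. It must then decide quantified Horn sentences. For a signature with a binary symbol and infinitely many constants, the sentences with $k$ existential blocks are $(k-1)$-EXPTIME-complete if the prefix begins with $\exists$, and co-$(k-1)$-NEXPTIME-complete if it begins with $\forall$. For arbitrary prefixes the problem is TOWER-complete. The lower bounds hold even if the assumed equations contain only universal variables and the equations to be proved contain only existential ones. We also give a four-clause program that computes, in $O(k)$ resolution steps, the numeral for a tower of $k+2$ twos.

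**keywords:** hereditary Harrop formulas, Herbrand constraints, mixed prefix, quantified Horn formulas, lower bounds.

## 1 Introduction

Logic programming depends on unification being cheap. It remains cheap for first-order hereditary Harrop formulas (*HH*), although equations must then be solved under a prefix of universal and existential quantifiers (Miller 1992; Nadathur 1993).

Leach, Nieva and Rodríguez-Artalejo (2001) combined *HH* with an arbitrary constraint system $\mathcal C$. Their language has goals $C\Rightarrow G$, which assume a constraint locally. Their goal solving procedure is sound and complete for the Herbrand system $\mathcal H$, and on traditional *HH* programs its satisfiability test amounts to unification under a mixed prefix. They recommend performing the test incrementally. They also ask for tractable fragments beyond constraint logic programming and *HH* taken separately.

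This paper settles the complexity of the test for the most natural candidate: the fragment of *HH*($\mathcal H$) whose only primitive constraints are equations. The following program, goal and answer belong to it.

$$
\begin{aligned}
\Delta&\equiv\{\forall x\forall y\,(((x\approx0\Rightarrow y\approx1)\wedge(x\approx1\Rightarrow y\approx0))\Rightarrow \mathit{flip}(x,y))\}\\
G&\equiv\forall x\exists y\ \mathit{flip}(x,y)\\
R&\equiv\top
\end{aligned}
$$

No term in $x$ is a witness for $y$. The goal succeeds because *HH*($\mathcal C$) accepts witnesses described by constraints.

In this fragment the solver receives quantified conjunctions of implications between equations. For a signature with a binary symbol and infinitely many constants, we prove that their truth is complete for the following classes (Theorem 5.6). Each quantifier in the table stands for a block.

| Prefix | Class |
|---|---|
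| $\exists\forall$ | P |
| $\forall\exists\forall$ | coNP |
| $\exists\forall\exists\forall$ | EXPTIME |
| $\forall\exists\forall\exists\forall$ | coNEXPTIME |
| $(\exists\forall)^k$ | $(k-1)$-EXPTIME |
| $\forall(\exists\forall)^k$ | co-$(k-1)$-NEXPTIME |
| arbitrary | TOWER |

Forbidding existential variables in the assumed equations changes no entry of the table. Incrementality does not yield an elementary bound either: for one fixed program, success is TOWER-complete on a family of goals whose entire search trees have linear size (Theorem 6.1).

Two lines of earlier work are close to these results. The full first-order theory of finite trees is known to be non-elementary (Ferrante and Rackoff 1979; Compton and Henson 1990; Vorobyov 1996). Those bounds concern formulas with unrestricted connectives, whereas our fragment cannot even define $x\approx0\vee x\approx1$ (Corollary 4.3).

Quantified Horn sentences, in turn, have been classified for equality without function symbols. There the problem is PSPACE-complete, and only coNP-complete for every fixed alternation pattern containing $\forall\exists$ (Bodirsky and Chen 2010; Zhuk, Martin and Wrona 2023). We show that one binary symbol replaces this collapse by a hierarchy of exponentials. Hardness in the first two rows of the table is already implied by the work on equality and by Dwork, Kanellakis and Mitchell (1984). To our knowledge the remaining rows are new.

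Section 2 illustrates the two programming devices behind the lower bounds. Section 3 defines the fragment and relates it to goal solving. Section 4 gives a decision procedure, and Section 5 proves the matching lower bounds. Section 6 presents the fixed programs, and Section 7 concludes. Two proofs are deferred to the Appendix.

## 2 Examples

We write $\langle\cdot,\cdot\rangle$ for a binary function symbol and $0,1$ for two constants.

**Example 2.1 (Switches in series).** The goal
$$\exists r\,((x\approx0\Rightarrow y\approx r)\wedge(x'\approx0\Rightarrow r\approx y'))$$
is equivalent to $(x\approx0\wedge x'\approx0)\Rightarrow y\approx y'$. The variables $x,x'$ operate two switches, and one open switch disconnects $y$ from $y'$. Chains of this kind occur in the work on pure equality cited above. We shall use them to check very long certificates, in which any error opens a switch. □

**Example 2.2 (Reading a table).** Let $F(r)$ be satisfiable, with $r$ as its only free variable. The goal
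$$\forall x\,\exists r\,\exists y\,((x\approx0\Rightarrow w\approx\langle r,y\rangle)\wedge(x\approx1\Rightarrow w\approx\langle y,r\rangle)\wedge F(r))$$
says that $w$ is a pair and that both components satisfy $F$. Here $x$ is an address in the table $w$, and one copy of $F$ checks every entry. We need not restrict $x$ to $\{0,1\}$, because a meaningless address leaves $r$ free. □

## 3 Equational Goals and Quantified Horn Formulas

We fix a signature containing $\langle\cdot,\cdot\rangle$ and infinitely many constants, among them $0$ and $1$. Other function symbols may be present. Tuples are nested to the right, so $\langle x,y,z\rangle$ means $\langle x,\langle y,z\rangle\rangle$.

Let $T$ be the algebra of ground terms. The system $\mathcal H$ is classical entailment from Clark's equality axioms. For an infinite signature these axioms form a complete theory (Maher 1988), so entailment and satisfiability can be evaluated in $T$.

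A *system* $E$ is a conjunction of equations, the empty one being $\top$. A program or goal is *equational* if it is built by the following rules, where $A$ is an atom:
$$
\begin{aligned}
D&:=A\mid D\wedge D\mid G\Rightarrow A\mid\forall xD\\
G&:=A\mid E\mid G\wedge G\mid G\vee G\mid D\Rightarrow G\mid E\Rightarrow G\mid\exists xG\mid\forall xG.
\end{aligned}
$$

**Definition 3.1.** A *quantified Horn formula* has the form $\Pi\bigwedge_i(E_i\Rightarrow E_i')$, where $\Pi$ is a quantifier prefix. The systems $E_i$ are its *guards*, and the systems $E'_i$ are its *conclusions*. The formula belongs to $\mathsf{EH}_k$ if $\Pi$ has the form $(\exists^*\forall^*)^k$, and to $\mathsf{AH}_k$ if $\Pi$ has the form $\forall^*(\exists^*\forall^*)^k$.

A sentence is *separated* if its guards contain only universal variables and its conclusions only existential ones. For a formula written $\varphi(u;v)$ we use the same definition, counting $u$ as universal and $v$ as existential.

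By forming tuples, each guard and each conclusion can be written as one equation.

We recall the procedure of Leach et al. (2001, Section 5). A state consists of a prefix $\Pi$, a global constraint $S$, and pending goals, each with a local program and a local constraint $C$.

- Rules *i)–vi)* decompose a goal. In particular, $E\Rightarrow G$ adds $E$ to $C$, and a quantifier is moved to the end of $\Pi$ with a fresh variable.
- Rule *vii)* removes a goal $E$ and replaces $S$ by $S\wedge(C\Rightarrow E)$. It first tests that $\Pi(S\wedge(C\Rightarrow E))$ is satisfiable.
- Rule *viii)* replaces an atom $A$ by $\exists\bar x(A'\approx A\wedge G)$ for a clause $\forall\bar x(G\Rightarrow A')$. Here $A'\approx A$ equates corresponding arguments.

A *resolution* is a sequence of steps that leaves no pending goal. Its *answer* is the final $\Pi S$. We apply rule *vii)* only to systems, decomposing other goals first.

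The next lemma identifies the problem that the solver faces.

**Lemma 3.1.** *Consider an equational program and goal.*

1. *Every formula tested by rule* vii) *is a quantified Horn formula.*
2. *Suppose that no goal $G\vee G'$ or $D\Rightarrow G$ occurs. Fix finitely many clause choices that eliminate all atoms, and let $\varphi$ result from making the replacements of rule* viii) *inside the goal. A resolution with these choices exists iff $\varphi$ is satisfiable, and its answer is equivalent to $\varphi$.*

*In particular, a quantified Horn sentence succeeds as a goal iff it is true.*

*Proof.* Item 1 holds because local constraints are systems.

For item 2, disregard the tests at first. The remaining steps distribute implications over conjunctions, merge nested guards, and extract quantifiers with fresh variables. These are classical equivalences, so the final $\Pi S$ is equivalent to $\varphi$. This final formula is the last one tested, and it entails all those tested earlier. □

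Put $\exp_0(n)=n$, $\exp_{j+1}(n)=2^{\exp_j(n)}$ and $\mathrm{tow}(j)=\exp_j(0)$. The classes $j$-EXPTIME and $j$-NEXPTIME allow time $\exp_j(n^{O(1)})$, so for $j=0$ they are P and NP. TOWER allows time $\mathrm{tow}(e(n))$ with $e$ elementary (Schmitz 2016). Reductions use logarithmic space for P, elementary time for TOWER, and polynomial time otherwise.

## 4 A Decision Procedure

We eliminate quantifier blocks from the inside out. A universal block will cost a polynomial, and an existential block one exponential.

### 4.1 Cones

A *cone* in $T^n$ is either empty or the set $[\bar s]$ of ground instances of an $n$-tuple of terms. We store $\bar s$ as a graph with sharing. The size $|K|$ of a cone $K=[\bar s]$ is the number of distinct subterms of $\bar s$. By unification, the solutions of a system form a cone, computable in polynomial time.

For $K,L\subseteq T^n\times T^m$ and $a\in T^n$, define
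$$K_a=\{b:(a,b)\in K\},\qquad \operatorname{pr}K=\{a:K_a\neq\emptyset\},\qquad K\triangleright L=\{(a,b)\in K:K_a\subseteq L_a\}.$$

The important point in the following lemma is that sizes only add up. Its last item is the independence of negated equations (Lassez, Maher and Marriott 1988).

**Lemma 4.1.** *Let $K$ and $L$ be cones.*

1. *$K_a$ and $\operatorname{pr}K$ are cones, and $|\operatorname{pr}K|\le|K|$.*
2. *$K\cap L$ and $K\triangleright L$ are cones of size at most $|K|+|L|$, computable in polynomial time.*
3. *A nonempty cone contained in a finite union of cones is contained in one of them.*

*Proof.* See the Appendix. □

Taking $n=0$ in item 2 gives a polynomial test for inclusion of cones.

### 4.2 Elimination of quantifiers

For cones $L,L'$ of the same arity, let $L\to L'$ be the union of $L'$ and the complement of $L$. A *Horn set* is a finite intersection of such sets. The matrix of a quantified Horn formula defines a Horn set. We now show that quantification preserves this form.

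**Lemma 4.2 (Elimination).** *Let $H=\bigcap_{i=1}^p(L_i\to L_i')\subseteq T^n\times T^m$.*

1. $\{a:H_a=T^m\}=\bigcap_i\big(\operatorname{pr}L_i\to\operatorname{pr}(L_i\triangleright L'_i)\big)$.
2. *For sequences of distinct indices from $\{1,\dots,p\}$, define $K^\varepsilon=T^{n+m}$ and $K^{\iota i}=(K^\iota\triangleright L_i)\cap L'_i$. Then*
$$\operatorname{pr}H=\bigcap_{\iota i}\big(\operatorname{pr}(K^\iota\triangleright L_i)\to\operatorname{pr}K^{\iota i}\big).\tag{1}$$

*Proof.* Both sides of item 1 say that $(L_i)_a\subseteq(L'_i)_a$ for every $i$.

For item 2, let $(a,b)\in H$. We prove by induction on the length of $\iota$ that $a\in\operatorname{pr}(K^\iota\triangleright L_i)$ implies $(a,b)\in K^{\iota i}$.

First, $(a,b)\in K^\iota$. This is trivial for $\iota=\varepsilon$. For $\iota=\iota'j$ it follows from the induction hypothesis, since $a\in\operatorname{pr}K^\iota\subseteq\operatorname{pr}(K^{\iota'}\triangleright L_j)$. Therefore $(a,b)\in K^\iota\triangleright L_i\subseteq L_i$, and membership in $H$ gives $(a,b)\in L'_i$. This proves the inclusion from left to right in (1).

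Conversely, let $a$ belong to the right side. Choose a longest $\iota$ with $K^\iota_a\ne\emptyset$. If $i$ occurs in $\iota$, then $K^\iota\subseteq L_i'$. If it does not, then $K^\iota_a\not\subseteq(L_i)_a$, since otherwise the right side of (1) would give $K_a^{\iota i}\ne\emptyset$. By Lemma 4.1(3), some $b\in K_a^\iota$ lies outside $(L_i)_a$ for all $i$ not occurring in $\iota$. Then $(a,b)\in H$. □

**Corollary 4.3.** *No quantified Horn formula defines $\{0,1\}$ in $T$.*

*Proof.* Let $\bigcap_i(L_i\to L_i')\subseteq T$ contain $0$ and $1$, and let $c$ be a third constant absent from its description. If $c\in L_i$, then $L_i=T$. Hence $L_i'$ contains $0$ and $1$, so $L'_i=T$. Thus the intersection contains $c$. □

The outermost existential block can be handled without writing out (1), which saves one exponential.

**Theorem 4.4 (Upper Bounds).** *For $k\ge1$, truth in $T$ is in $(k-1)$-EXPTIME for $\mathsf{EH}_k$ sentences and in co-$(k-1)$-NEXPTIME for $\mathsf{AH}_k$ sentences. For arbitrary quantified Horn sentences it is in TOWER.*

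*Proof.* By Lemmas 4.1 and 4.2, a universal block can be eliminated in polynomial time. Every cone in (1) has size at most $n+m+\sum_i(|L_i|+|L'_i|)$ and can be computed from its sequence in polynomial time. There are at most $(p+1)^p$ sequences. Thus an existential block can be eliminated in exponential time.

Eliminate everything inside the outermost existential block. For input length $\ell$ and fixed $k$, this produces a Horn set $H=\bigcap_i(L_i\to L_i')$ in time $\exp_{k-1}(\ell^{O(1)})$.

For $\mathsf{EH}_k$ it remains to decide whether $H\neq\emptyset$. Start with the whole space as $K$. While some unused $i$ satisfies $K\subseteq L_i$, replace $K$ by $K\cap L_i'$. The inclusion $H\subseteq K$ is invariant. If the final $K$ is nonempty, Lemma 4.1(3) gives a point of $K$ outside all unused $L_i$, and this point is in $H$. The computation is polynomial in the description of $H$.

An $\mathsf{AH}_k$ sentence is false iff $\operatorname{pr}H\ne T^n$. By (1), this holds iff $\operatorname{pr}(K^\iota\triangleright L_i)\not\subseteq\operatorname{pr}K^{\iota i}$ for some $\iota i$. Such a sequence can be guessed and checked in time polynomial in the description of $H$.

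An arbitrary sentence has at most $\ell$ blocks, so time $\mathrm{tow}(O(\ell))$ suffices. □

Without guards, the matrix defines one cone $K$, and the two quantifiers produce the cones $\operatorname{pr}K$ and $\operatorname{pr}(T^{n+m}\triangleright K)$. This recovers the polynomial bound for ordinary unification under a mixed prefix.

## 5 Lower Bounds

Throughout this section, $M$ is any structure in which $\langle\cdot,\cdot\rangle$ is injective and $0\ne1$. Terms use only these three symbols and variables, and no construction depends on $M$. As *tags* we use distinct tuples of zeros and ones of a common length. They denote distinct elements of $M$.

We first introduce a device that generates large unification problems. We then show that each additional existential block lets us describe exponentially taller instances of it.

### 5.1 Tree programs

**Definition 5.1.** A *tree program* $P$ is a finite set of *inner rules* and *leaf rules*, of the respective forms
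$$s\to s_1,s_2:F(v,v_1,v_2)\qquad\text{and}\qquad s:F(v).$$
Here $s,s_1,s_2$ are terms, and every variable of $s_1,s_2$ occurs in $s$. The *condition* $F$ is an existentially quantified system with at most the displayed free variables. We require, in every $M$, that each condition is satisfiable and that the left sides $s$ of two rules of the same kind have no common instance.

When we display a condition, all variables other than $v,v_1,v_2$ are understood to be existentially quantified.

Given $u\in M$ and $h\geq0$, build a tree whose nodes are words $\alpha\in\{1,2\}^{\le h}$. Each node has a *control* $u_\alpha$, starting with $u_\varepsilon=u$.

- If $|\alpha|<h$ and $u_\alpha=s\sigma$ for an inner rule, then $\alpha$ *uses* that rule. It has two children, with $u_{\alpha i}=s_i\sigma$. The valuation $\sigma$ is unique by injectivity.
- If $|\alpha|=h$ and $u_\alpha$ is an instance of the left side of a leaf rule, then $\alpha$ uses that rule.
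- Any other node uses no rule and has no children.

We write $P^h(u;v)$ if the nodes can be given *labels* $v_\alpha\in M$, with $v_\varepsilon=v$, such that each node using a rule satisfies its condition, $F(v_\alpha,v_{\alpha1},v_{\alpha2})$ or $F(v_\alpha)$.

Controls determine which equations are imposed, and labels solve them. These two roles will correspond to guards and conclusions. Short trees can be described explicitly.

**Lemma 5.1.** *If $P$ has one inner rule, then $P^h(u;v)$ is defined by a separated $\mathsf{EH}_1$ formula, computable in time polynomial in $|P|$ and $2^h$.*

*Proof.* Write one implication for each $\alpha\in\{1,2\}^{\le h}$ and each rule of the kind appropriate to its length.

The guard says that $\alpha$ is a node using that rule. For each prefix $\beta i$ of $\alpha$, it contains $u_\beta\approx s\wedge u_{\beta i}\approx s_i$, taken from a fresh copy of the inner rule. It also equates $u_\alpha$ with a fresh copy of the left side of the rule in question. The conclusion is the condition of that rule at $\alpha$, with its quantified variables renamed apart and their quantifiers removed.

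Put $u_\varepsilon=u$ and $v_\varepsilon=v$. Quantify all other variables of conclusions existentially, and then all other variables of guards universally. The result expresses the definition of $P^h$. □

### 5.2 Certificates for paths

Define three partial maps from $M$ onto $M$. The map $\delta_0$ is the identity, and $\delta_d\langle y_0,y_1,y_2\rangle=y_d$ for $d=1,2$.

A *step* consists of a pair of terms $s\rightsquigarrow s'$ and a *direction* $d\in\{0,1,2\}$. It leads from $s\sigma$ to $s'\sigma$ for every valuation $\sigma$. Let $\Theta$ be a finite set of steps, named by distinct tags. A *path* $p$ is a sequence of consecutive applications of steps. Let $\delta_p$ apply the maps of their directions in order. This partial map is again onto.

**Definition 5.2.** The *chain program* $Q_\Theta$ has the inner rule
$$
\begin{gathered}
\langle\langle\pi_1,x'',\pi_2\rangle,x,x'\rangle\ \to\ \langle\pi_1,x,x''\rangle,\ \langle\pi_2,x'',x'\rangle\ :\\
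v\approx\langle y,y'\rangle\wedge v_1\approx\langle y,y''\rangle\wedge v_2\approx\langle y'',y'\rangle .
\end{gathered}
$$
For each step $s\rightsquigarrow s'$ with tag $e$ and direction $d$, it has a leaf rule with left side $\langle e,s,s'\rangle$. The condition is $v\approx\langle y,y\rangle$ if $d=0$, and $v\approx\langle\langle y_0,y_1,y_2\rangle,y_d\rangle$ otherwise.

A *certificate* of height $0$ for $(x,x')$ is the tag of a step leading from $x$ to $x'$. A certificate of height $h+1$ is a triple $\langle\pi_1,x'',\pi_2\rangle$, where $\pi_1$ and $\pi_2$ are certificates of height $h$ for $(x,x'')$ and $(x'',x')$. This is the halving of Savitch (1970). Certificates of height $h$ describe exactly the paths with $2^h$ steps.

A universal variable also ranges over values that are not certificates. The next lemma shows that such a value leaves the output $y'$ free, as in the examples.

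**Lemma 5.2 (Paths).** *Let $R=\{(y,y'):Q_\Theta^h(\langle\pi,x,x'\rangle;\langle y,y'\rangle)\}$.*

1. *If $\pi$ is a certificate of height $h$ for $(x,x')$, describing the path $p$, then $R$ is the graph of $\delta_p$.*
2. *Otherwise $R=\operatorname{dom}\delta_p\times M$ for some path $p$ that starts at $x$ and has fewer than $2^h$ steps.*

*Proof.* We use induction on $h$. If the root uses no rule, then $\pi$ is not a certificate and $R=M\times M$, so item 2 holds with the empty path. If $h=0$ and the root uses a rule, item 1 holds by definition.

In the remaining case $\pi=\langle\pi_1,x'',\pi_2\rangle$, and $R$ is the composition of the relations $R_1,R_2$ of the two children. By the induction hypothesis, both have range $M$.

- If $\pi_1$ and $\pi_2$ are both certificates, item 1 follows.
- If $\pi_1$ is not a certificate, then $R_1=\operatorname{dom}\delta_p\times M$. Since $R_2$ has range $M$, we get $R=R_1$.
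- If only $\pi_1$ is a certificate, describing $p$, then $R_2=\operatorname{dom}\delta_q\times M$ for a path $q$ from $x''$ with fewer than $2^{h-1}$ steps. Hence $R=\operatorname{dom}\delta_{pq}\times M$, and $pq$ has fewer than $2^h$ steps. □

### 5.3 Exponentiation

We store all labels of a tree of height $2^h$ in one term, and use certificates of height $h$ as addresses in that term. Using one level of a construction to address the next goes back to Stockmeyer (1974). Here it has to be done without disjunction and without ever testing the table in a guard.

For a tree program $P$, let $P^+$ be the chain program with the following steps:

- $\langle0,s\rangle\rightsquigarrow\langle0,s_i\rangle$ with direction $i$, for each inner rule of $P$ and $i=1,2$;
- $\langle z,x\rangle\rightsquigarrow\langle1,x\rangle$ with direction $0$.

A path from $\langle0,u\rangle$ descends along a branch of the tree of $u$. Once it takes the last kind of step, it stays at the node it has reached.

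Let $\mathit{Loc}_P(x;r)$ be the conjunction of the following formulas, the first for each inner rule and the second for each leaf rule. The variables of $s$ are $\bar z$.
$$
\begin{aligned}
&\forall\bar z\,\big(x\approx\langle1,s\rangle\Rightarrow\exists y\,y_1y_2\,r_1r_2\,(r\approx\langle y,\langle y_1,r_1\rangle,\langle y_2,r_2\rangle\rangle\wedge F(y,y_1,y_2))\big),\\
&\forall\bar z\,\big(x\approx\langle0,s\rangle\Rightarrow\exists y\,r'\,(r\approx\langle y,r'\rangle\wedge F(y))\big).
\end{aligned}
$$
Any $x$ matches at most one of these guards, and every condition is satisfiable. Therefore
$$M\models\forall x\,\exists r\ \mathit{Loc}_P(x;r).\tag{2}$$

**Lemma 5.3 (Exponentiation).** *$P^{2^h}(u;v)$ holds iff*
$$\exists w\,\forall\pi\,\forall x\,\exists r\ \Big((P^+)^h\big(\langle\pi,\langle0,u\rangle,x\rangle;\langle\langle v,w\rangle,r\rangle\big)\wedge \mathit{Loc}_P(x;r)\Big).\tag{3}$$

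*Proof.* Put $N=2^h$ and consider the tree of $u$ of height $N$. For a node $\alpha$, let $x_\alpha$ be $\langle0,u_\alpha\rangle$ if $|\alpha|=N$, and $\langle1,u_\alpha\rangle$ otherwise. Paths of exactly $N$ steps from $\langle0,u\rangle$ correspond to nodes. The path of $\alpha$ descends to $\alpha$ and stays there for $N-|\alpha|$ steps. It ends at $x_\alpha$, and its map $\delta_\alpha$ applies the directions in the word $\alpha$.

$\Rightarrow$) Take a correct labelling, and put $v_\alpha=0$ for words that are not nodes. Define
$$W_\alpha=\langle v_\alpha,0\rangle\quad(|\alpha|=N),\qquad W_\alpha=\langle v_\alpha,W_{\alpha1},W_{\alpha2}\rangle\quad(|\alpha|<N).$$
Choose $w$ so that $W_\varepsilon=\langle v,w\rangle$, and let $\pi,x$ be arbitrary.

If $\pi$ is a certificate of height $h$ for $(\langle0,u\rangle,x)$, it describes the path of some node $\alpha$, and $x=x_\alpha$. Take $r=W_\alpha$. The first conjunct of (3) holds by Lemma 5.2(1), and the second holds because the labelling is correct.

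Otherwise, choose $r$ by (2). The map of any path with fewer than $N$ steps is defined on $W_\varepsilon$, so Lemma 5.2(2) gives the first conjunct.

$\Leftarrow$) Let $W=\langle v,w\rangle$. For each node $\alpha$, instantiate (3) with the certificate of its path and with $x_\alpha$. By Lemma 5.2(1), $\delta_\alpha(W)$ is defined and $\mathit{Loc}_P(x_\alpha;\delta_\alpha(W))$ holds.

Each $\delta_\alpha(W)$ is a pair. This is clear at the root, and at any other node it follows from $\mathit{Loc}_P$ at the parent. Let $v_\alpha$ be its first component. Then $v_\varepsilon=v$, and $\mathit{Loc}_P$ gives the required condition at every node that uses a rule. □

All chain programs have the same inner rule. Hence, with a fixed convention for tags, $Q^+$ is the same program $U$ for every chain program $Q$. In particular,
$$P^{++}=U\qquad\text{and}\qquad U^+=U.\tag{4}$$
The construction can therefore be iterated without the programs growing.

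**Corollary 5.4.** *Let $k\ge1$ and let $P$ be a tree program, assumed to be a chain program if $k=1$. Then $P^{\exp_{k-1}(h)}(u;v)$ is defined by a separated $\mathsf{EH}_k$ formula, computable in time polynomial in $|P|$, $k$ and $2^h$.*

*Proof.* For $k=1$ use Lemma 5.1. For $k>1$, the induction hypothesis gives a separated $\mathsf{EH}_{k-1}$ formula for $(P^+)^{\exp_{k-2}(h)}$. Insert it in (3).

In $\mathit{Loc}_P$, guards and conclusions share no variables, so its existential quantifiers can be moved in front of its universal ones. Together with $\exists r$, they merge with the first existential block of the inserted formula. Its universal quantifiers merge with the next block. The result is in $\mathsf{EH}_k$. It is separated, since $u,\pi,x$ enter only guards and $v,w,r$ enter only conclusions.

By (4), the programs involved are $P,P^+,U,U,\dots$. Each round adds one formula $\mathit{Loc}$, and replaces $u$ and $v$ by terms of constant size that contain them once. This gives the time bound. □

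### 5.4 Hardness

An initial universal block can guess a computation. Without that block, the computation has to be performed by unification itself. The next lemma does this, representing truth values by equalities as in Dwork et al. (1984).

**Lemma 5.5 (Grid).** *Given a deterministic one-tape Turing machine whose initial state is not accepting, one can compute in polynomial time a tree program $P$ with the following properties.*

1. *If the machine does not accept the blank tape, then $\exists v\,P^{2j}(\langle1,1\rangle;v)$ holds for all $j$.*
2. *If it accepts within $t$ steps and $2^j>2t$, then $\exists v\,P^{2j}(\langle1,1\rangle;v)$ fails.*

*Proof.* See the Appendix. □

**Theorem 5.6 (Classification).** *Let the signature contain a binary symbol and infinitely many constants, and let $k\geq1$. Truth in $T$ is*

1. *$(k-1)$-EXPTIME-complete for $\mathsf{EH}_k$ sentences;*
2. *co-$(k-1)$-NEXPTIME-complete for $\mathsf{AH}_k$ sentences;*
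3. *TOWER-complete for arbitrary quantified Horn sentences.*

*The same statements hold for separated sentences.*

*Proof.* Membership is Theorem 4.4. All sentences constructed below are separated.

*Item 1.* For $k=1$, unifiability of a system is already P-complete (Dwork et al. 1984).

Let $k\ge2$ and take a language in $(k-1)$-EXPTIME. From an input of length $n$, build a machine that writes this input on a blank tape and then decides it. Its running time is $t=\exp_{k-1}(n^{O(1)})$. Let $P$ be its program from Lemma 5.5.

Choose $h=O(\log n)$ such that $N=\exp_{k-1}(h)$ is even and $2^{N/2}>2t$. Corollary 5.4 expresses $\exists v\,P^N(\langle1,1\rangle;v)$ as an $\mathsf{EH}_k$ sentence in polynomial time. This sentence is true iff the input is rejected, and the class is closed under complement.

*Item 2.* Take a nondeterministic machine with one tape, infinite to the right, that runs in time $t=\exp_{k-1}(n^{O(1)})$. Assume that it has a single accepting state $q_+$, without transitions. Use tags for states, tape symbols and an end marker $\#$.

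Encode a configuration as $\langle q,l,r\rangle$. The list $l$ holds the tape to the left of the head in reverse order, and $r$ holds the rest. Both lists end with $\langle\#,0\rangle$. Let $\Theta$ consist of the following steps, all with direction $0$, in which $l$ and $r$ are variables:

- $\langle q,l,\langle a,r\rangle\rangle\rightsquigarrow\langle q',\langle b,l\rangle,r\rangle$ for each transition that reads $a$, writes $b$ and moves right;
- $\langle q,\langle c,l\rangle,\langle a,r\rangle\rangle\rightsquigarrow\langle q',l,\langle c,b,r\rangle\rangle$ for each such transition that moves left, and each tape symbol $c$;
- $\langle q,l,\langle\#,0\rangle\rangle\rightsquigarrow\langle q,l,\langle\sqcup,\#,0\rangle\rangle$ for each $q\ne q_+$, where $\sqcup$ is the blank;
- $\langle q_+,l,r\rangle\rightsquigarrow\mathit{acc}$, where $\mathit{acc}=\langle q_+,0,0\rangle$.

Let $\mathit{init}$ encode the initial configuration. If the machine does not accept, no path leads from $\mathit{init}$ to $\mathit{acc}$. If it accepts, there are such paths of every length at least $2t+1$, because the last step can be repeated.

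Choose $h=O(\log n)$ such that $N=\exp_{k-1}(h)$ satisfies $2^N\ge2t+1$. Consider
$$\forall\pi\ Q_\Theta^N(\langle\pi,\mathit{init},\mathit{acc}\rangle;\langle0,1\rangle).\tag{5}$$
Every $\delta_p$ is the identity. By Lemma 5.2, a certificate $\pi$ forces $0=1$, and any other value of $\pi$ imposes nothing. Thus (5) is true iff the machine does not accept. Corollary 5.4 expresses it in $\mathsf{AH}_k$ in polynomial time.

*Item 3.* For a machine running in time $\mathrm{tow}(e(n))$, use (5) with $h=0$ and $k=e(n)+3$. Then $2^N=\mathrm{tow}(k)\ge2\,\mathrm{tow}(e(n))+1$. The reduction is elementary by Corollary 5.4, and TOWER is closed under complement. □

Apart from the cited result for P, these reductions produce sentences with the same truth value in every $M$. Their lower bounds therefore hold for every consistent classical constraint system that entails injectivity of pairing and $0\not\approx1$. Examples are finite or rational trees over any signature containing these symbols.

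## 6 Short Resolutions with Large Answers

So far the goal has carried the whole construction. Because $U^+=U$, the construction can also be written as a recursive program. We work in $T$ again, with numerals $\underline0=0$ and $\underline{k+1}=\langle0,\underline k\rangle$.

For a tree program $P$ and a ternary predicate symbol $q$, let $B_P[q]$ be the equational goal
$$\exists w\,\forall\pi\,\forall x\,\exists r\ \big(q(i,\langle\pi,\langle0,u\rangle,x\rangle,\langle\langle v,w\rangle,r\rangle)\wedge\mathit{Loc}_P(x;r)\big).$$
Let $\mathit{Leaf}(u;v)$ be the conjunction of $\forall\bar z(u\approx s\Rightarrow F(v))$ over the leaf rules of $U$. It defines $U^0$. The program $\Delta_P$ has four clauses:
$$
\begin{aligned}
\mathit{top}(i,u,v)&\Leftarrow B_P[\mathit{mid}].\\
\mathit{mid}(i,u,v)&\Leftarrow B_{P^+}[\mathit{run}].\\
\mathit{run}(\langle0,i\rangle,u,v)&\Leftarrow B_U[\mathit{run}].\\
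\mathit{run}(0,u,v)&\Leftarrow\mathit{Leaf}(u;v).
\end{aligned}
$$
Pending goals are selected from left to right.

**Theorem 6.1 (Fixed Programs).** *There are equational programs $\Delta_1$ and $\Delta_2$, of four clauses each, with the following properties over $\mathcal H$.*

1. *The goal $\mathit{top}(\underline k,0,\langle0,x\rangle)$ has a resolution from $\Delta_1$ with $O(k)$ steps. Every answer is equivalent to $x\approx\underline{\mathrm{tow}(k+3)}$.*
2. *For ground terms $c$, the goals $\forall\pi\ \mathit{top}(\underline k,\langle\pi,c,\mathit{acc}\rangle,\langle0,1\rangle)$ have search trees from $\Delta_2$ with $O(k)$ states. Deciding whether such a goal succeeds is TOWER-complete.*

*Proof.* Consider a call $\mathit{top}(\underline k,u,v)$ in $\Delta_P$. No call occurs under a guard. Hence the wrong clause for $\mathit{run}$ fails at its head equations after a bounded number of steps. Only one sequence of clause choices survives, and the search tree has $O(k)$ states.

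Unfold along these choices. By induction, using Lemma 5.3 and (4), $\mathit{run}(\underline k,u,v)$ unfolds to a definition of $U^{\mathrm{tow}(k)}(u;v)$. Two more applications of Lemma 5.3 show that $\mathit{top}(\underline k,u,v)$ unfolds to a definition of $P^{\mathrm{tow}(k+2)}(u;v)$. By Lemma 3.1, this determines success and the answer.

For item 1, let $P$ have the inner rule $z\to z,z$, with the same condition as the inner rule of a chain program, and the leaf rule $z:v\approx\langle y,\langle0,y\rangle\rangle$. Then $P^N(0;\langle y,y'\rangle)$ says that $y'$ results from $y$ by $2^N$ applications of the successor. Take $\Delta_1=\Delta_P$.

For item 2, let $\Theta$ encode a universal machine with polynomial overhead, as in the proof of Theorem 5.6, and take $\Delta_2=\Delta_{Q_\Theta}$. The goal succeeds iff no path of exactly $\mathrm{tow}(k+3)$ steps leads from $c$ to $\mathit{acc}$. Hardness follows as in Theorem 5.6(3), with $c$ containing the simulated machine and its input. Membership follows by applying Theorem 4.4 to the unfolded goal. □

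In item 1, the answer written as a substitution has at least $\mathrm{tow}(k+3)$ nodes, even with sharing. In item 2, the whole search makes $O(k)$ tests, on formulas of size polynomial in the goal. No solver can perform these tests in elementary total time, whatever information it keeps from one test to the next.

## 7 Conclusions and Future Work

Over a signature with a binary symbol and infinitely many constants, local equations take the satisfiability test of *HH*($\mathcal H$) from polynomial time to TOWER. Each existential block after the first costs exactly one exponential. Among the classes $\mathsf{EH}_k$ and $\mathsf{AH}_k$, only $\mathsf{EH}_1$ is tractable unless P = NP, even for separated sentences.

Colmerauer and Dao (2003) defined trees of non-elementary size by short first-order constraints with unrestricted connectives. Theorem 6.1 obtains such growth within the Horn fragment. Miller and Viel (2022) proved undecidability for a related logic, in which equality is a logical connective and existential witnesses are terms. Their notion of provability differs from truth in $T$, as the *flip* example shows. Implications between equations also arise in type inference for guarded algebraic data types (Simonet and Pottier 2007).

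Two questions remain open. Our upper bounds use fresh constants, so we have not determined the exact levels for finite signatures, where a Horn formula can confine a variable to finitely many ground values. Also, the number of guards in our sentences grows with the input. It would be useful to know whether bounding that number gives a tractable fragment with arbitrary prefixes.

## Appendix

### Proof of Lemma 4.1

The assertions are immediate for empty cones. Let $K=[\bar s,\bar s']$, where $\bar s$ has length $n$, and let $L=[\bar t]$, with variables renamed apart.

*Item 1.* We have $\operatorname{pr}K=[\bar s]$. If $a=\bar s\sigma$, with $\sigma$ defined on the variables of $\bar s$, then $\sigma$ is unique and $K_a=[\bar s'\sigma]$. For any other $a$, the fibre is empty.

*Item 2.* The intersection is empty if the two tuples do not unify, and is otherwise given by their most general common instance. Graph unification computes this instance in polynomial time by merging nodes of the two input graphs (Paterson and Wegman 1978). This gives the size bound.

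For $K\triangleright L$, let $\bar z$ be the variables of $\bar s'$ that do not occur in $\bar s$. Choose distinct new constants $\bar c$, and put $\bar r=(\bar s,\bar s'[\bar c/\bar z])$. Unify $\bar r$ with $\bar t$, introducing no new variables.

- If there is a most general unifier $\theta$, and $\bar s\theta$ contains no constant of $\bar c$, let $\theta_0$ be the restriction of $\theta$ to the variables of $\bar s$. Put $K'=[(\bar s,\bar s')\theta_0]$.
- Otherwise put $K'=\emptyset$.

In the first case, $(\bar s,\bar s')\theta_0$ results from $\bar r\theta=\bar t\theta$ by renaming $\bar c$ to $\bar z$. It therefore has size at most $|K|+|L|$ and is an instance of $\bar t$. Thus $K'\subseteq K\cap L$. The substitution $\theta_0$ neither binds nor introduces variables of $\bar z$, so $K'_a=K_a$ whenever $a\in\operatorname{pr}K'$. Hence $K'\subseteq K\triangleright L$.

Conversely, let $(a,b)\in K\triangleright L$, with $a=\bar s\sigma$. Both $K'$ and $K\triangleright L$ are invariant under permutations of the constants absent from $\bar s,\bar s',\bar t$. We may therefore assume that $a$ contains no constant of $\bar c$.

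The ground tuple $\bar r\sigma$ belongs to $K$ and has first part $a$, so it belongs to $L$. Thus $\theta$ exists and $a$ is an instance of $\bar s\theta$. It follows that $\bar s\theta$ contains no constant of $\bar c$, and that $a\in\operatorname{pr}K'$. Since $K'_a=K_a$, we get $(a,b)\in K'$.

*Item 3.* Suppose $[\bar s]\subseteq\bigcup_i[\bar t_i]$. Instantiate the variables of $\bar s$ by distinct constants absent from all these tuples. The result is an instance of some $\bar t_i$. Replacing those constants by arbitrary ground terms shows that $[\bar s]\subseteq[\bar t_i]$. □

### Proof of Lemma 5.5

We describe the computation by a coloured grid, express one cell by equations, and generate the grid by a tree program.

*The coloured grid.* Let the tape be infinite in both directions, with the head initially at position $0$. Let $\Gamma$ be the set of possible contents of a tape position: a symbol, or a state together with a symbol. Write $\sqcup$ for the blank and $q_0$ for the initial state. There is a function $g:\Gamma^3\to\Gamma$ giving the next content of a position from the present contents of its left neighbour, itself and its right neighbour. Halting configurations are repeated.

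The set of colours is $J=\Gamma\cup\Gamma^2\cup\{*\}$. A grid cell with colours $a,b$ on its west and north edges puts the colours $\tau(a,b)$ on its east and south edges. For $x,y,z\in\Gamma$, define
$$
\begin{aligned}
\tau(*,*)&=((\sqcup,\sqcup),(q_0,\sqcup)),&\tau((\sqcup,\sqcup),*)&=((\sqcup,\sqcup),\sqcup),\\
\tau((x,y),z)&=((y,z),g(x,y,z)),&\tau(*,z)&=\tau((\sqcup,\sqcup),z).
\end{aligned}
$$
The other values are arbitrary. Colour the west and north borders of the grid with $*$. This determines the *intended* colour of every edge.

Number rows and columns from $0$. By induction on $m$, the south edge in row $m$ and column $i$ shows tape position $i-m$ at time $m$. The induction uses that positions to the left of $-m$ are still blank at time $m$. At that time the head appears in one of the columns $0,\dots,2m$.

Call $(a,b)$ *fatal* if the south colour of $\tau(a,b)$ contains an accepting state. If the machine does not accept, no cell receives a fatal pair. If it accepts within $t$ steps, such a cell occurs in every square grid of side greater than $2t$. The pair $(*,*)$ is not fatal.

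*One cell.* A *bundle* $\mathbf x$ is a tuple of pairs $\langle x_c,x'_c\rangle$, one for each $c\in J$. The colour $c$ is *lit* in $\mathbf x$ if $x_c=x_c'$.

Consider four bundles $\mathbf w,\mathbf e,\mathbf n,\mathbf s$. For $\tau(a,b)=(c,d)$ put
$$(\lambda_{ab},\rho_{ab})=\begin{cases}(0,1)&\text{if $(a,b)$ is fatal,}\\(\langle e_c,s_d\rangle,\langle e'_c,s'_d\rangle)&\text{otherwise.}\end{cases}$$
Let $\mathit{Cell}(\mathbf w,\mathbf e,\mathbf n,\mathbf s)$ say that its arguments are bundles and that there are values $\mu_{ab}$ satisfying
$$
\begin{aligned}
w_a&\approx\langle\lambda_{ab}\rangle_{b\in J},& w'_a&\approx\langle\mu_{ab}\rangle_{b\in J}&&(a\in J),\\
n_b&\approx\langle\mu_{ab}\rangle_{a\in J},& n'_b&\approx\langle\rho_{ab}\rangle_{a\in J}&&(b\in J).
\end{aligned}
$$
This is an existentially quantified system of polynomial size. For $\tau(a,b)=(c,d)$ it has two properties.

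(a) If $\mathit{Cell}$ holds, $a$ is lit in $\mathbf w$ and $b$ is lit in $\mathbf n$, then $\lambda_{ab}=\mu_{ab}=\rho_{ab}$. Hence $(a,b)$ is not fatal, $c$ is lit in $\mathbf e$, and $d$ is lit in $\mathbf s$.

(b) Suppose that $(a,b)$ is not fatal, and let $\mathbf e,\mathbf s$ be any bundles in which $c,d$ are lit, respectively. Then $\mathit{Cell}$ holds for some $\mathbf w,\mathbf n$ in which $a,b$ are lit. To see this, put $\mu_{a'b'}=\lambda_{a'b'}$ if $a'=a$, and $\mu_{a'b'}=\rho_{a'b'}$ otherwise. Define $\mathbf w,\mathbf n$ by the equations. Then $w_a=w'_a$ by construction, and $n_b=n'_b$ because $\lambda_{ab}=\rho_{ab}$.

Call an assignment of bundles to the edges of a square grid *correct* if $\mathit{Cell}$ holds at every cell and $*$ is lit along the west and north borders. Such an assignment exists iff no cell receives a fatal pair in the intended colouring.

For necessity, apply (a) from the north-west corner onwards. For sufficiency, light all colours on the east and south borders, and apply (b) from the south-east corner backwards. Each remaining edge is assigned exactly once, with its intended colour lit.

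*The tree program.* A label lists the west, east, north and south sides of a rectangle. A control $\langle x,y\rangle$ records whether the first and third of these sides lie on the border. The inner rule is
$$
\begin{gathered}
\langle x,y\rangle\to\langle y,x\rangle,\langle y,0\rangle\ :\\
v\approx\langle\mathbf w,\mathbf e,\langle\mathbf n_1,\mathbf n_2\rangle,\langle\mathbf s_1,\mathbf s_2\rangle\rangle\ \wedge\
v_1\approx\langle\mathbf n_1,\mathbf s_1,\mathbf w,\mathbf z\rangle\ \wedge\
v_2\approx\langle\mathbf n_2,\mathbf s_2,\mathbf z,\mathbf e\rangle.
\end{gathered}
$$
It cuts a rectangle along a common side $\mathbf z$ and exchanges the two axes in each half. Two rounds cut a square into four quadrants in the original orientation, with controls $\langle x,y\rangle$, $\langle x,0\rangle$, $\langle0,y\rangle$ and $\langle0,0\rangle$. Their conditions say exactly that adjacent quadrants share their common side, and that each outer side is the pair of its two halves.

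For each $x,y\in\{0,1\}$ there is a leaf rule with left side $\langle x,y\rangle$. Its condition is
$$v\approx\langle\mathbf w,\mathbf e,\mathbf n,\mathbf s\rangle\wedge\mathit{Cell}(\mathbf w,\mathbf e,\mathbf n,\mathbf s),$$
together with $w_*\approx w'_*$ if $x=1$, and $n_*\approx n'_*$ if $y=1$. These conditions are satisfiable by (b), since $(*,*)$ is not fatal. Thus the rules form a tree program $P$.

By induction on $j$, the labellings witnessing $\exists v\,P^{2j}(\langle1,1\rangle;v)$ correspond to the correct assignments for the grid of side $2^j$, with each side stored as a balanced tree of bundles. Both assertions follow. □
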